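# The Sample Cost of Adaptive Contamination: Cubic at the Same Level, Quadratic with Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious adversary corrupts a distribution before it is sampled, whereas an adaptive adversary inspects the sample and then corrupts it. Blanc and Valiant showed that any task on a finite domain $\mathcal X$ that is solvable from $n$ samples against the first is solvable from $O(n^4\log^2|\mathcal X|)$ samples against the second. We determine the true cost. For strong contamination, the worst-case sample size is $\Theta(n^3\log|\mathcal X|)$: uniform resampling attains it, and no algorithm does better. The exponent three also suffices for every corruption model given by a cost function. The answer changes if the original algorithm tolerates slightly more contamination than the adaptive adversary may use. Then the cost is $n^2+n\log|\mathcal X|$, up to a factor $\log n$ in the second term. Uniform resampling is no longer optimal in this regime, and the bound is attained by a filter that deliberately repeats some observations.

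**Keywords:** robust learning; adaptive adversaries; sample complexity; resampling; moment matching

## 1 Introduction

Learning from corrupted data is studied under two kinds of adversaries. In the tradition of Huber (1964), the observations are independent draws from a perturbed distribution, so the adversary is *oblivious* to the sample. In learning with nasty noise (Bshouty et al., 2002) and in much of algorithmic robust statistics (Diakonikolas and Kane, 2023), the adversary is *adaptive*: it sees the sample before deciding what to change. Guarantees against the first are easier to prove, and guarantees against the second are stronger. We ask how many samples it costs to pass from one to the other.

Blanc et al. (2022) asked whether the cost is always polynomial. They proved that it is for statistical query algorithms and for additive noise. Canonne et al. (2023) showed that a polynomial cost does occur in Gaussian mean testing. Blanc and Valiant (2025) then answered the general question. If each point can be corrupted in at most $d$ ways, it suffices to collect
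$$
N=O\big(n^4\log^2 d/\varepsilon^4\big) \tag{1}
$$
observations and run the original algorithm on $n$ random ones, at the price of an extra failure probability $\varepsilon$. For particular tasks, Lechner et al. (2025) study distribution learning against adaptive adversaries, and Vallinayagam et al. (2026) show that in binary hypothesis testing the two models are comparable after a small change of the contamination level.

However, the lower bounds known to us are far below (1). Birthday-type tasks require about $n^2$ observations, and the subsampling reduction requires about $n\log d$, up to logarithmic factors (Blanc et al., 2022; Blanc and Valiant, 2025). This leaves the exponent of $n$ between two and four. It also leaves open whether subsampling is the best reduction.

We answer both questions, with the following contributions.

*(i)* For strong contamination, we prove that $N=O(n^3\log|\mathcal X|/\varepsilon^2)$ suffices. For every cost function, we replace $n^4/\varepsilon^4$ in (1) by $n^3/\varepsilon^2$, up to logarithmic factors. The proof selects an oblivious adversary by a fixed-point argument, which reduces the problem to one empirical process.

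*(ii)* If the adaptive level is smaller than the oblivious level by any constant, we give a weighted resampling filter that needs only $O(n^2+n\log n\log|\mathcal X|)$ observations. Uniform resampling can fail here with order $n^2\log|\mathcal X|$ observations.

*(iii)* We prove lower bounds against all algorithms. They match the strong contamination bound in *(i)* up to a constant, and the bound in *(ii)* up to the factor $\log n$.

### 1.1 Notations

The domain $\mathcal X$ is finite, with $|\mathcal X|\ge2$. We write $[N]=\{1,\dots,N\}$ and $a_+=\max(a,0)$. For a measure $Q$, we write $Qg=\int g\,dQ$, and $|Q|$ is its total mass. The $n$-fold product of $Q$ is $Q^n$. Total variation distance is $\mathrm{TV}$, and mutual information is $I(\cdot\,;\cdot)$. Logarithms are natural unless a base is shown. The symbol $\lesssim$ hides an absolute constant.

## 2 Methodology

### 2.1 Oblivious and Adaptive Adversaries

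We use the framework of Blanc and Valiant (2025). A *cost function* is a map $\rho:\mathcal X^2\to[0,\infty]$ with $\rho(x,x)=0$. Let $\Gamma(x)=\{y:\rho(x,y)<\infty\}$. The *degree* of $\rho$ is $d=\max_x|\Gamma(x)|$. Fix a clean distribution $P$.

- An *oblivious* adversary supplies independent draws from some $Q\in\mathcal K_\rho(P)$. This is the compact convex set of laws of $Y$, over all couplings $(X,Y)$ with $X\sim P$ and $\mathbb E\rho(X,Y)\le1$.
- An *adaptive* adversary sees $D=(X_1,\dots,X_N)\sim P^N$ and supplies any $Y=(Y_1,\dots,Y_N)$ with $N^{-1}\sum_i\rho(X_i,Y_i)\le1$.

We denote the empirical distributions of $D$ and $Y$ by $\widehat P$ and $\widehat Q$.

**Example 2.1 (Strong Contamination).** Let $\rho(x,y)=\mathbf 1\{x\ne y\}/\eta$. The oblivious adversary chooses $Q$ with $\mathrm{TV}(Q,P)\le\eta$, and the adaptive adversary replaces at most $\eta N$ observations. Here $d=|\mathcal X|$. We call $\eta$ the *level* and use it as a subscript in place of $\rho$.

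**Example 2.2 (Label Noise).** If only a binary label may be changed, then $d=2$, however large the feature space is.

A *task* consists of a family of clean distributions and a set of valid outputs for each of them. A *filter* is a randomized map $\Phi:\mathcal X^N\to\mathcal X^n$. For $f:\mathcal X^n\to[0,1]$, define
$$
\mathrm{Obl}_\rho(f,P)=\max_{Q\in\mathcal K_\rho(P)}Q^nf,\qquad
\mathrm{Ada}_\rho(f,P,\Phi)=\sup\ \mathbb E f(\Phi(Y)),
$$
where the supremum is over adaptive adversaries. Take $f(z)$ to be the probability that an algorithm $\mathcal A$, on input $z$, returns an output that is invalid for $P$. These two quantities are then the oblivious failure probability of $\mathcal A$ and the adaptive failure probability of $\mathcal A\circ\Phi$.

### 2.2 Two Resampling Filters

The *uniform filter* $\Phi_{\rm U}$ returns $n$ independent draws from $\widehat Q$. Drawing without replacement changes the output law by at most $n^2/(2N)$, which affects only the constants in our upper bounds.

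The *weighted filter* $\Phi_{\rm W}$ has a parameter $\zeta\in(0,1/8]$. Set
$$
q=\lceil8\log_2(n/\zeta)\rceil,\qquad m=2n+q/\zeta^2,
$$
so that $m2^{-q}\le\zeta$. For each node $u\in\mathcal N=\{0,\zeta,1,4,9,\dots,q^2\}$, let
$$
c_u=\prod_{v\in\mathcal N\setminus\{u\}}(u-v)^{-1}.
$$
Let $\nu$ be the probability measure that gives the point $u/(12q)$ mass proportional to $|c_u|$, over the nodes with $c_uc_0<0$. Define $\nu'$ in the same way from the nodes with $c_uc_0>0$. The filter uses only $\nu$, and $\nu'$ appears in the analysis.

> **Algorithm 1: Weighted filter $\Phi_{\rm W}$**
>
> **Input:** observations $Y_1,\dots,Y_N$; output size $n$; parameter $\zeta$.
>
> 1. Draw a Poisson process of weights with intensity $\Lambda(dw)=m\,\nu(dw)/w$.
> 2. Attach to each weight $w$ an independent draw from $\widehat Q$, and put $\mathrm{Poisson}(w)$ copies of this point into a pool.
> 3. Draw $n$ items from the pool without replacement. If the pool is too small, take a fixed tuple.
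>
> **Output:** the $n$ items.

Neither filter depends on the task or on the original algorithm.

## 3 Theoretical Results

**Theorem 3.1 (Same Budget).** *For all $P$, $n$, $N$ and $f:\mathcal X^n\to[0,1]$, the following hold.*

*(i) For strong contamination at any level $\eta$,*
$$
\mathrm{Ada}_\eta(f,P,\Phi_{\rm U})\le\mathrm{Obl}_\eta(f,P)+3\sqrt{n^3\log|\mathcal X|/N}.
$$

*(ii) For every cost function of degree $d$, with an absolute constant $C$,*
$$
\mathrm{Ada}_\rho(f,P,\Phi_{\rm U})\le\mathrm{Obl}_\rho(f,P)+C\log(2d)\log(2N)\sqrt{n^3/N}.
$$

Part *(ii)* does not depend on the size of the domain. For example, any learner that tolerates oblivious binary label noise with $n$ samples can be made to tolerate adaptive label noise, at exactly the same level, with $\widetilde O(n^3)$ samples.

Robust algorithms often tolerate a range of levels. The next result shows what a small margin is worth.

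**Theorem 3.2 (Slack in the Level).** *Let $\eta,\gamma,\varepsilon\in(0,1/2]$, and take $\zeta=c\gamma\varepsilon$ for a small absolute constant $c$. There is $C_{\gamma,\varepsilon}$, polynomial in $1/(\gamma\varepsilon)$, such that*
$$
N\ge C_{\gamma,\varepsilon}\big(n^2+n\log(2n)\log|\mathcal X|\big)
$$
*implies $\mathrm{Ada}_\eta(f,P,\Phi_{\rm W})\le\mathrm{Obl}_{\eta+\gamma}(f,P)+\varepsilon$ for all $P$ and $f$.*

The following lower bound applies to every algorithm, including algorithms designed for the task and with unlimited running time.

**Theorem 3.3 (Lower Bound).** *Fix $\eta\in(0,1/16]$. There is $c_\eta>0$ such that, for all sufficiently large $n$, all $\gamma\in[0,1/16]$ and all $|\mathcal X|\ge n^{60}$, some task on $\mathcal X$ has these two properties.*

*(a) Under oblivious contamination at level $\eta+\gamma$, it can be solved from $n$ samples with failure probability at most $1/10$.*

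*(b) Under adaptive contamination at level $\eta$, every algorithm with*
$$
N\le c_\eta\Big(n^2+\frac{n\log|\mathcal X|}{(\gamma+1/n)^2}\Big)
$$
*samples has worst-case failure probability at least $9/10$.*

With $\gamma=0$, Theorems 3.1 and 3.3 give the worst-case cost $\Theta(n^3\log|\mathcal X|)$. In particular, the exponent three in Theorem 3.1*(ii)* cannot be lowered. With fixed $\gamma>0$, Theorems 3.2 and 3.3 agree up to a factor $\log n$. They give exactly $\Theta(n^2)$ when $60\log n\le\log|\mathcal X|\le n/\log n$.

The weighted filter in Theorem 3.2 cannot be replaced by the uniform one.

**Proposition 3.4 (Uniform Resampling with Slack).** *There is an absolute constant $\eta_*>0$ with the following property. For each $\eta\in(0,\eta_*]$ there is $c_\eta>0$ such that, for all large $n$, all $|\mathcal X|\ge n^{60}$ and $N=\lfloor c_\eta n^2\log|\mathcal X|\rfloor$, some $P$ and $f$ satisfy*
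$$
\mathrm{Obl}_{\eta_*}(f,P)\le1/10,\qquad \mathrm{Ada}_\eta(f,P,\Phi_{\rm U})\ge9/10 .
$$

## 4 Error Analysis

Sections 4.1 and 4.2 derive Theorems 3.1 and 3.2 from two lemmas each. The lemmas are proved in the appendix.

### 4.1 Error Analysis for the Uniform Filter

We must compare $\widehat Q^nf$ with $Q^nf$ for some $Q\in\mathcal K_\rho(P)$. Symmetrizing $f$ changes neither quantity, so we assume that $f$ is symmetric. For $g:\mathcal X\to[0,1]$ and $\lambda\ge0$, put
$$
h_{g,\lambda}(x)=\max_{y\in\Gamma(x)}\big(g(y)-\lambda\rho(x,y)\big)\in[0,1].
$$

The first lemma makes the comparison linear. It chooses $Q$ to be a best response to the gradient of $R\mapsto R^nf$, averaged over the segment from $Q$ itself to $\widehat Q$. Such a $Q$ solves a variational inequality (Hartman and Stampacchia, 1966). The approach is related to dense model theorems (Reingold et al., 2008) and to mean-field bounds based on the complexity of gradients (Eldan, 2018).

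**Lemma 4.1.** *For every $D$ and every admissible $Y$, there are $Q\in\mathcal K_\rho(P)$ and $\lambda_*\in[0,1]$ such that*
$$
g(z)=\int_0^1\mathbb E_{T\sim((1-t)Q+t\widehat Q)^{n-1}}\,f(z,T)\,dt \tag{2}
$$
*satisfies, for all $\lambda\ge\lambda_*$,*
$$
\widehat Q^nf-Q^nf\le n(\widehat P-P)h_{g,\lambda}+n(\lambda-\lambda_*). \tag{3}
$$

The right side of (3) involves the empirical distribution of the clean sample. The adversary influences it only through the choice of $h_{g,\lambda}$, which ranges over a small class.

**Lemma 4.2.** *Fix an adaptive adversary, and let $g,\lambda_*$ be given by Lemma 4.1.*

*(i) For strong contamination, $\mathbb E(\widehat P-P)h_{g,\lambda_*}\le3\sqrt{n\log|\mathcal X|/N}$.*

*(ii) For a cost function of degree $d$ and $\lambda=\lceil N\lambda_*\rceil/N$,*
$$
\mathbb E(\widehat P-P)h_{g,\lambda}\lesssim\log(2d)\log(2N)\sqrt{n/N}.
$$

**Proof of Theorem 3.1.** We have $\mathbb Ef(\Phi_{\rm U}(Y))=\mathbb E\widehat Q^nf$ and $Q^nf\le\mathrm{Obl}_\rho(f,P)$. Take expectations in (3) and apply Lemma 4.2. In part *(ii)*, the last term of (3) is at most $n/N$ and is absorbed. ∎

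### 4.2 Error Analysis for the Weighted Filter

The first lemma says that the untouched observations look like a mixture of i.i.d. samples, even given limited side information. Its proof is correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012), which Blanc and Valiant (2025) brought to this problem. We attach only one bit to each clean point, so the domain size enters only through the side information.

For a law $R$ on $\mathcal X\times\{0,1\}$, let $R_{\mathcal X}$ be its first marginal, and let $R_1=R(\cdot\times\{1\})$.

**Lemma 4.3.** *Let $\zeta\in(0,1/8]$. Let $B\subseteq[N]$ be a random set of fixed size $(1-\eta_0)N$, and let $W$ be a random variable with at most $e^\kappa$ values. Both may depend on $D$. Let $Z_1,\dots,Z_\ell$ be independent uniform draws from the flagged points $(X_i,\mathbf 1\{i\in B\})$, $i\in[N]$. If*
$$
N\ge\kappa/\zeta^2+2\ell^2/\zeta^4,
$$
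*then there is a random law $R$ on $\mathcal X\times\{0,1\}$, jointly distributed with $W$, such that:*

*(a) the law of $(W,Z_1,\dots,Z_\ell)$ changes by at most $2\zeta$ in total variation if the $Z_j$ are instead drawn i.i.d. from $R$ given $(W,R)$;*

*(b) $\mathbb E\,\mathrm{TV}(R_{\mathcal X},P)\le\zeta$;*

*(c) $|R_1|$ is always within $\zeta$ of $1-\eta_0$.*

The second lemma says that the pattern of repetitions in Algorithm 1 has two explanations. Under $\nu$, the pool comes from about $n\log n$ atoms. Under $\nu'$, almost all of it consists of fresh draws. We use the first explanation for the inserted points, which keeps $\kappa$ small. We use the second for the clean points, which keeps their distribution close to $P$. Moment matching of this kind is known from lower bounds for support size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019).

**Lemma 4.4.** *The measure $\nu$ is supported on $[\zeta/(12q),q/12]$. The measure $\nu'$ is supported on $[0,q/12]$, and $s:=\nu'(\{0\})\ge1-7\zeta$. With $u_k(\nu)=\int e^{-w}w^k/k!\;\nu(dw)$,*
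$$
\sum_{k\ge0}|u_k(\nu)-u_k(\nu')|\le2^{-q}.
$$

**Proof of Theorem 3.2.** Fix an adversary. Let $\eta_0=\lfloor\eta N\rfloor/N$, and choose a set $B$ of $(1-\eta_0)N$ indices on which $Y_i=X_i$.

*Step 1: splitting the pool.* By Poisson thinning, given the data, the pool has the law of the union of two independent pools.

- The *inner* pool has weights of intensity $\Lambda$. Each weight receives a uniformly drawn flagged point and is kept only if the flag is 1.
- The *outer* pool has weights of intensity $\eta_0\Lambda$. Each weight receives a uniform draw from $(Y_i)_{i\notin B}$.

All weights and copy numbers are independent of the data, and $|\Lambda|\le12mq/\zeta$. Let $W$ be a list of $\lceil|\Lambda|/\zeta\rceil$ draws from $(Y_i)_{i\notin B}$, or a constant if $\eta_0=0$. Let $\ell=\lceil m/\zeta\rceil$. By Markov's inequality, except with probability $2\zeta$, the list $W$ is long enough to serve all outer weights, and at most $\ell$ inner weights have a positive copy number. On this event, the output is a function of $W$, of $\ell$ flagged draws, and of independent randomness.

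Lemma 4.3 applies with $\kappa=\lceil|\Lambda|/\zeta\rceil\log|\mathcal X|$, by the assumption on $N$. Thus, changing the output law by $O(\zeta)$, we may draw all inner flagged points i.i.d. from $R$. Outer weights not served by $W$ receive a fixed point. The pair $(W,R)$ is independent of the weights and copy numbers.

*Step 2: changing the inner weights.* The numbers of inner weights with exactly $k$ copies, $k\ge1$, are independent Poisson variables with means
$$
\int e^{-w}\frac{w^k}{k!}\,\Lambda(dw)=\frac mk\,u_{k-1}(\nu).
$$
Replace these means by $mu_{k-1}(\nu')/k$. Poisson laws with means $a,b$ are within $|a-b|$ in total variation. By Lemma 4.4, the output law therefore changes by at most $m2^{-q}\le\zeta$.

The new counts are exactly those produced by weights of intensity $\Lambda'(dw)=m\nu'(dw)/w$ on $w>0$, together with $\mathrm{Poisson}(ms)$ single draws from $R$. Generate the inner pool in this way. Given $R$, the weights and their attached points $x_w$, the whole pool is now a Poisson process on $\mathcal X$ with intensity
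$$
\xi=msR_1+\sum_{\text{kept inner and all outer }w}w\,\delta_{x_w}.
$$
If the pool has at least $n$ items, the output is i.i.d. from $Q=\xi/|\xi|$.

*Step 3: checking the level.* Given $R$, the mass $|\xi|$ has mean $m(|R_1|+\eta_0)$, which is within $\zeta m$ of $m$. Its conditional variance is at most
$$
\int w^2\,d(\Lambda+\Lambda')\le mq\le\zeta^2m^2 .
$$
Hence $\mathbb E\big||\xi|-m\big|\le2\zeta m$. The pool size differs from $|\xi|$ by at most $\sqrt{2m}\le2\zeta m$ in expectation. Since $n\le m/2$, the pool is too small with probability at most $8\zeta$.

Next, use $\xi\ge msR_1$ and the identity
$$
P-sR_1=(P-R_{\mathcal X})+(R_{\mathcal X}-R_1)+(1-s)R_1 .
$$
They give
$$
\mathrm{TV}(Q,P)\le|(P-\xi/m)_+|+\big||\xi|/m-1\big|
\le\mathrm{TV}(R_{\mathcal X},P)+\eta_0+8\zeta+\big||\xi|/m-1\big| .
$$
Therefore $\mathbb E(\mathrm{TV}(Q,P)-\eta)_+\le11\zeta$, and $\mathrm{TV}(Q,P)>\eta+\gamma$ has probability at most $11\zeta/\gamma$. Combining the three steps,
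$$
\mathbb Ef(\Phi_{\rm W}(Y))\le\mathrm{Obl}_{\eta+\gamma}(f,P)+O(\zeta/\gamma).
$$
The choice of $\zeta$ completes the proof. ∎

## 5 Hard Tasks

The cubic bound comes from a saving in the adversary's budget. An adaptive adversary that chooses among $2^K$ regions can erase one whose mass exceeds its budget by about $\sqrt{K/N}$. The points it inserts can identify that region to a reader of $n$ observations if $K$ is of order $n\log|\mathcal X|$. An oblivious adversary must leave the excess mass in place, and $n$ observations find this mass once it exceeds about $1/n$.

In this section $\eta$ is fixed, and $o(1)$ refers to $n\to\infty$, uniformly in the other parameters. The first lemma quantifies the saving.

**Lemma 5.1.** *Let $t>0$ and $p=\eta+t\le1/2$. Suppose that $P$ has $K$ pairs of cells, all disjoint and each of mass $p/K$. Draw $N$ points from $P$, and let $Z$ be the sum, over the pairs, of the smaller cell count. There are $c,C>0$, depending only on $\eta$, such that $\Pr(Z\le\eta N)\ge0.99$ whenever $K,N\ge C$ and $N\le cK/t^2$.*

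**Proof of Theorem 3.3.** It suffices to give one task for each of the two terms in *(b)*. Let $L=\lfloor\frac14\log_2|\mathcal X|\rfloor$, and let $\mathbb F$ be the field with $2^L$ elements. Since $2^L\ge n^{15}/2$ and $N=O(n^3L)$, we have $(N+n)^22^{-L}=o(1)$.

*The first task.* Put
$$
k=\lceil\eta n/8\rceil,\qquad K=kL,\qquad t=\gamma+10/n,\qquad p=\eta+t .
$$
Identify each $\theta\in\{0,1\}^K$ with a polynomial $\psi_\theta$ over $\mathbb F$ of degree less than $k$. Embed two disjoint sets in $\mathcal X$.

- The *ordinary points* are pairs of a cell and an element of $\mathbb F$. There are cells $(i,b)\in[K]\times\{0,1\}$ and one extra cell.
- The *messages* are the elements of $\mathbb F^2$.

These sets contain at most $2^{2L+1}$ points in total. Under $P$, each cell $(i,b)$ has mass $p/K$, the extra cell has mass $1-2p$, and the second coordinate is uniform. Let $A_\theta$ be the union of the cells $(i,\theta_i)$, so that $P(A_\theta)=p$.

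Call an $n$-tuple *bad* if at least one of the following holds.

1. It has fewer than $n/2$ distinct ordinary points.
2. It has at least $k$ distinct messages and, for some $\theta$, all its messages lie on the graph of $\psi_\theta$ while no entry lies in $A_\theta$.

The clean distributions of the task are the images of $P$ under permutations $\pi$ of $\mathcal X$. An instance is specified by $\pi$, and its valid outputs are the images under $\pi$ of the tuples that are not bad. To make the valid set a function of the clean distribution, perturb the masses of the ordinary points differently for each $\pi$, so that all these distributions are distinct. The perturbation can be arbitrarily small, and we absorb its effect in the $o(1)$ terms.

*Property (a).* The algorithm outputs its sample. We may take $\pi$ to be the identity. Let $\mathrm{TV}(Q,P)\le\eta+\gamma\le1/8$. Coupling each draw from $Q$ with a draw from $P$ shows that condition 1 has probability $o(1)$.

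Now condition on the positions and values of the messages. They leave at most one candidate $\theta$ in condition 2. The other entries are independent, and each lies in $A_\theta$ with probability at least $Q(A_\theta)\ge10/n$. If there are at least $n/2$ such entries, they all miss $A_\theta$ with probability at most $e^{-5}$. The failure probability is thus at most $e^{-5}+o(1)$.

*Property (b).* Let $\pi$ be uniformly random. We describe the adversary before $\pi$ is applied. If $N<n/2$, it does nothing. Otherwise it chooses $\theta_i$ so that $(i,\theta_i)$ is a least occupied cell of the $i$-th pair. It then replaces exactly $\lfloor\eta N\rfloor$ points, giving priority to those in $A_\theta$ and breaking ties at random. Each replacement is $(v,\psi_\theta(v))$ for an independent uniform $v\in\mathbb F$. For small $c_\eta$, Lemma 5.1 shows that no point of $A_\theta$ remains, with probability at least $0.99$.

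The resulting sequence $Y$ is exchangeable, and its entries are distinct with probability $1-o(1)$. Condition on distinctness, which preserves exchangeability. The algorithm's input $\pi(Y)$ is then a uniform sequence of distinct points, independent of $Y$.

An output entry that is absent from the input has a preimage uniform on the complement of $Y$. Since $|\mathcal X|\ge2^{4L}$, with probability $1-o(1)$ no such preimage is an ordinary point or a message. To avoid condition 1, the algorithm must therefore copy at least $n/2$ distinct input entries. This is impossible if $N<n/2$.

Otherwise, the copied positions are independent of $Y$. The number of messages among the first $\lceil n/2\rceil$ of them is hypergeometric with mean at least $\eta n/4$, so it is at least $k$ with probability $1-o(1)$. All messages lie on the graph of $\psi_\theta$, so condition 2 holds if $A_\theta$ was erased. Averaged over $\pi$, the failure probability is at least $0.99-o(1)$.

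*The second task.* This is a birthday construction, included for completeness. Let $J=\lfloor n^2/1000\rfloor$. For $\theta:[J]\times\{0,1\}\to\mathbb F$, let $P_\theta$ be uniform on the graph of $\theta$. Two graph points with the same $j\in[J]$ are *partners*. A valid output is an $n$-tuple containing two partners.

Suppose that $\mathrm{TV}(Q,P_\theta)\le1/8$. At most $J/2$ graph points have $Q$-mass below $1/(4J)$, so at least $J/2$ pairs contain no such point. Each draw yields a new point of these pairs with conditional probability at least $(J-n)/(4J)\ge1/5$. With probability $1-o(1)$, the first $\lfloor n/2\rfloor$ draws yield at least $n/20$ such points. The remaining draws miss all their partners with probability at most $\exp(-n^2/(160J))\le e^{-6}$. Returning the sample therefore proves *(a)*.

For *(b)*, let $N\le\eta J/50$ and let $\theta$ be uniform. The expected number of observations whose partner is also observed is at most $N^2/(2J)\le\eta N/100$. With probability at least $0.99$, the adversary can replace all of them by a fixed point outside every graph. Its choice depends only on the indices $(j,b)$, so the values of $\theta$ absent from the corrupted sample remain uniform. A valid output must guess one of these values, which has probability at most $n2^{-L}$. ∎

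## 6 Conclusion

Adaptive strong contamination costs $\Theta(n^3\log|\mathcal X|)$ samples in the worst case when the level must be preserved exactly. With constant slack, the cost falls to $n^2+n\log|\mathcal X|$, up to one logarithm, and uniform resampling does not attain it. Our results leave open that logarithm and the sharp dependence on a slack between $1/n$ and a constant. For general cost functions, they determine the worst-case exponent of $n$ but leave the dependence on the degree between $\log d$ and about $\log^2d$.

## References

B. Barak, P. Raghavendra and D. Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

G. Blanc, J. Lange, A. Malik and L.-Y. Tan (2022). On the power of adaptivity in statistical adversaries. *COLT*.

G. Blanc and G. Valiant (2025). Adaptive and oblivious statistical adversaries are equivalent. *STOC*.

J. Blanchet and K. Murthy (2019). Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* 44.

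N. Bshouty, N. Eiron and E. Kushilevitz (2002). PAC learning with nasty noise. *Theoretical Computer Science* 288.

C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *FOCS*.

I. Diakonikolas and D. Kane (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.

R. Eldan (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geometric and Functional Analysis* 28.

P. Hartman and G. Stampacchia (1966). On some non-linear elliptic differential-functional equations. *Acta Mathematica* 115.

P. Huber (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35.

T. Lechner, A. Bie and G. Kamath (2025). On the learnability of distribution classes with adaptive adversaries. *ICML*.

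G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith (2009). Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing* 39.

O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan (2008). Dense subsets of pseudorandom sets. *FOCS*.

S. Shalev-Shwartz and S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.

S. Vallinayagam, A. Pensia and V. Jog (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

Y. Wu and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

## A Proofs

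### A.1 Proofs Related to Section 4.1

Let $\sigma$ be uniform on $\{-1,1\}^N$. We use three standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

- *Symmetrization:* for a fixed class of functions, $\mathbb E\sup_h(\widehat P-P)h\le\frac2N\mathbb E\sup_h\sum_i\sigma_ih(X_i)$.
- *Contraction:* $\mathbb E\sup_{a\in A}\sum_i\sigma_i\phi(a_i)\le\mathbb E\sup_{a\in A}\langle\sigma,a\rangle$ for 1-Lipschitz $\phi$.
- *Massart's lemma:* $\mathbb E\max_{a\in A}\langle\sigma,a\rangle\le\max_{a\in A}\|a\|_2\sqrt{2\log|A|}$.

We also use a consequence of the union bound. If $U_1,\dots,U_k$ satisfy $\Pr(|U_j|>u)\le2e^{-u^2/(2v)}$ for all $u>0$, then
$$
\mathbb E\max_jU_j^2\lesssim v\log(2k). \tag{4}
$$

**Proof of Lemma 4.1.** Write $\mathcal K=\mathcal K_\rho(P)\subset\mathbb R^{\mathcal X}$, and write $g_Q$ for the function in (2). Differentiating $((1-t)Q+t\widehat Q)^nf$ in $t$ and integrating over $[0,1]$ gives
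$$
\widehat Q^nf-Q^nf=n(\widehat Q-Q)g_Q. \tag{5}
$$
The map that sends $Q$ to the Euclidean projection of $Q+g_Q$ onto $\mathcal K$ is continuous. By Brouwer's theorem it has a fixed point $Q$. Put $g=g_Q$. The optimality condition for the projection says that $(Q'-Q)g\le0$ for all $Q'\in\mathcal K$.

Linear programming duality, applied to the single cost constraint as in Blanchet and Murthy (2019), now gives
$$
Qg=\max_{Q'\in\mathcal K}Q'g=\min_{\lambda\ge0}\big(\lambda+Ph_{g,\lambda}\big).
$$
Let $\lambda_*$ be a minimizer. It is at most 1, because $Qg\le1$ and $h_{g,\lambda}\ge0$. Since $h_{g,\lambda}$ is nonincreasing in $\lambda$, we have $Qg\ge\lambda_*+Ph_{g,\lambda}$ for $\lambda\ge\lambda_*$.

On the other hand, $g(Y_i)\le h_{g,\lambda}(X_i)+\lambda\rho(X_i,Y_i)$. Averaging over $i$ gives $\widehat Qg\le\widehat Ph_{g,\lambda}+\lambda$. Substituting both bounds into (5) proves (3). ∎

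**Proof of Lemma 4.2.** *(i)* The function $g$ belongs to the fixed class
$$
\mathcal G_0=\operatorname{conv}\{f(\cdot,T):T\in\mathcal X^{n-1}\}.
$$
For strong contamination, $h_{g,\lambda}=c+(g-c)_+$ with $c=(\max g-\lambda/\eta)_+\in[0,1]$. Constants vanish under $\widehat P-P$. By symmetrization and contraction,
$$
\mathbb E(\widehat P-P)h_{g,\lambda_*}\le\frac2N\,\mathbb E\sup_{g\in\mathcal G_0,\ c\in[0,1]}\sum_i\sigma_i\big(g(X_i)-c\big).
$$
Write $g-c=(g-\frac12)+(\frac12-c)$. A linear function on a convex hull is maximized at one of its generators. Massart's lemma and $\mathbb E|\sum_i\sigma_i|\le\sqrt N$ thus bound the right side by
$$
\sqrt{2(n-1)\log|\mathcal X|/N}+1/\sqrt N\le3\sqrt{n\log|\mathcal X|/N}.
$$

*(ii)* Let $D'=(X_i')$ be an independent copy of $D$. Let $\omega=(U_j,I_j)_{j<n}$ have independent entries, with $U_j\sim P$ and $I_j$ uniform on $[N]$. Define
$$
\mathcal T(\omega)=\prod_{j<n}\big(\Gamma(U_j)\cup\Gamma(X_{I_j})\cup\Gamma(X'_{I_j})\big),\qquad|\mathcal T(\omega)|\le(3d)^n .
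$$
For fixed $D,D'$, let $\mathcal G$ be the compact class of functions $\mathbb Ef(\cdot,T)$, where $T$ is drawn from any kernel that, given $\omega$, is supported on $\mathcal T(\omega)$.

The function (2) belongs to $\mathcal G$. To see this, draw $t$ uniformly. Independently for each $j$, let $T_j=Y_{I_j}$ with probability $t$, and otherwise move $U_j$ by the coupling that defines $Q$.

The class $\mathcal G$ is unchanged when any $X_i$ and $X_i'$ are swapped. Put $a(h)=(h(X_i)-h(X_i'))_{i\le N}$. Since the selected function $h_{g,\lambda}$ is independent of $D'$, random swaps give
$$
\mathbb E(\widehat P-P)h_{g,\lambda}\le\frac1N\,\mathbb E\max_{g\in\mathcal G,\ \lambda\in\{0,1/N,\dots,1\}}\langle\sigma,a(h_{g,\lambda})\rangle. \tag{6}
$$

We bound (6) by chaining along Maurey's approximations (Pisier, 1981). Fix $D,D'$. From now on, let $(g,\lambda)$ be a maximizer in (6), as a function of $\sigma$, and put $h=h_{g,\lambda}$. Draw $\omega_1,\omega_2,\dots$ i.i.d. and independently of $\sigma$. Draw each $T^{(k)}$ independently from the kernel of $g$ at $\omega_k$. Let
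$$
g_j=2^{-j}\sum_{k\le2^j}f(\cdot,T^{(k)}),\qquad h_j=h_{g_j,\lambda}.
$$
We have $|h_j(x)-h(x)|\le\max_{y\in\Gamma(x)}|g_j(y)-g(y)|$. Hoeffding's inequality, applied given $\sigma$, and (4) yield
$$
\mathbb E\|a(h_j)-a(h)\|_2^2\lesssim N2^{-j}\log(2d). \tag{7}
$$

Let $b_0=a(h_0)$ and $b_j=a(h_j)-a(h_{j-1})$ for $j\ge1$. Then $\mathbb E\|b_j\|_2^2\lesssim N2^{-j}\log(2d)$ for all $j\ge0$. Given the $\omega_k$, the vector $b_j$ lies in a set of at most $(N+1)(3d)^{n2^j}$ vectors that does not depend on $\sigma$. Apply (4) to $\langle\sigma,b\rangle/\|b\|_2$ for the nonzero vectors $b$ of this set. The Cauchy–Schwarz inequality then gives
$$
\mathbb E\langle\sigma,b_j\rangle\lesssim\sqrt{N\log(2d)\big(n\log(3d)+2^{-j}\log(2N)\big)}.
$$
Sum over $j\le J=\lceil\log_2N\rceil$. By (7), the remainder satisfies $\mathbb E\langle\sigma,a(h)-a(h_J)\rangle\lesssim\sqrt{N\log(2d)}$. The total is $\lesssim\sqrt{Nn}\log(2d)\log(2N)$. Substituting into (6) completes the proof. ∎

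### A.2 Proofs Related to Section 4.2

**Proof of Lemma 4.3.** List the flagged points in uniformly random order as $V_i=(\widetilde X_i,b_i)$. The $V_i$ are exchangeable given $W$, and the $\widetilde X_i$ are unconditionally i.i.d. from $P$. Let
$$
G_t=(W,V_1,\dots,V_t),\qquad J=\lceil\ell/\zeta^2\rceil .
$$
The assumption on $N$ gives $\kappa+J\ell\le\zeta^2N$.

For $t\le J\ell$, independence and exchangeability imply
$$
(N-t)\,I(\widetilde X_N;G_t)\le I(\widetilde X_{t+1:N};G_t)=I(\widetilde X_{t+1:N};W,b_{1:t}\mid\widetilde X_{1:t})\le\kappa+t .
$$
Hence $I(\widetilde X_N;G_t)\le2\zeta^2$. The sequence $a_t=I(V_N;G_t)$ is therefore nonnegative, nondecreasing and at most $\log2+2\zeta^2\le1$. Some $t\in\{0,\ell,\dots,(J-1)\ell\}$ thus satisfies $a_{t+\ell}-a_t\le1/J$. Let $R$ be the conditional law of $V_N$ given $G_t$.

By the chain rule and exchangeability,
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_{t+1:t+\ell}\mid G_t)\,\big\|\,R^\ell\big)=\sum_{j=0}^{\ell-1}(a_{t+j}-a_t)\le\ell/J\le\zeta^2 .
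$$
The variables $V_{t+1:t+\ell}$ are $\ell$ draws without replacement. They can be coupled with $Z_1,\dots,Z_\ell$, except with probability $\ell^2/N\le\zeta$. Pinsker's inequality now gives *(a)*. It also gives *(b)*, because $\mathbb E\,\mathrm{KL}(R_{\mathcal X}\|P)=I(\widetilde X_N;G_t)\le2\zeta^2$.

Finally, $|R_1|$ is the fraction of flags equal to 1 among the last $N-t$ points. This fraction is within $t/(N-t)\le\zeta$ of $1-\eta_0$, which proves *(c)*. ∎

**Proof of Lemma 4.4.** The statements about supports follow from the definition. The $c_u$ are the coefficients of a divided difference on $q+2$ nodes, so $\sum_uc_uu^l=0$ for $0\le l\le q$. The case $l=0$ shows that $\nu$ and $\nu'$ have the same normalizing constant. Hence their first $q$ moments agree.

For $1\le j\le q$,
$$
\prod_{i\in[q]\setminus\{j\}}|j^2-i^2|=\frac{(q-j)!\,(q+j)!}{2j^2},
$$
and therefore
$$
\frac{|c_{j^2}|}{|c_0|}=\frac{2\zeta}{j^2-\zeta}\cdot\frac{(q!)^2}{(q-j)!\,(q+j)!}\le\frac{4\zeta}{j^2}.
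$$
These ratios sum to at most $7\zeta$. Since $c_\zeta$ and $c_0$ have opposite signs, $s\ge1/(1+7\zeta)\ge1-7\zeta$.

For $l>q$, the $l$-th moments of $\nu$ and $\nu'$ differ by at most $(q/12)^l$. Expanding $e^{-w}$ and using $l!\ge(l/e)^l$, we obtain
$$
\sum_k|u_k(\nu)-u_k(\nu')|\le\sum_{k+i>q}\frac{(q/12)^{k+i}}{k!\,i!}=\sum_{l>q}\frac{(q/6)^l}{l!}\le\sum_{l>q}2^{-l}=2^{-q}.\qquad∎
$$

### A.3 Proofs Related to the Lower Bounds

**Proof of Lemma 5.1.** Let $S$ be the difference of the two counts in one pair, and let $\mu=2pN/K$. Then $\mathbb ES^2=\mu$ and $\mathbb ES^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|S|\ge\mu/\sqrt{1+3\mu}$. Hence
$$
\mathbb EZ=\tfrac K2\big(\mu-\mathbb E|S|\big)\le pN-pN/\sqrt{1+3\mu}.
$$
Changing one observation changes $Z$ by at most 1, so $\operatorname{Var}Z\le N$ by the Efron–Stein inequality. By Chebyshev's inequality, it suffices to show that
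$$
p/\sqrt{1+3\mu}\ge t+10/\sqrt N .
$$
For small $c$ and large $C$, this holds in each of the following cases.

- If $t\ge\eta/4$, then $\mu\le16c/\eta^2\le\eta/2$. The left side is at least $p-\mu\ge t+\eta/2$.
- If $t<\eta/4$ and $\mu\le1$, the left side is at least $\eta/2\ge t+\eta/4$.
- If $\mu>1$, the left side is at least $\sqrt{\eta K/(8N)}$, which exceeds both $2t$ and $20/\sqrt N$. ∎

**Proof of Proposition 3.4.** Let $L=\lfloor\frac14\log_2|\mathcal X|\rfloor$ and $J=\lceil100\eta^2n^2\rceil$. Let $P$ be uniform on $[J]\times[2L]$, viewed as $J$ rows. A *message* is a pair $(j,A)$ with $j\in[J]$, $A\subset[2L]$ and $|A|=L$. It *names* the set $\{j\}\times A$. The rows and the messages fit disjointly into $\mathcal X$.

Let $f=1$ if the following three conditions hold, and $f=0$ otherwise:

- between $\eta n/2$ and $n/2$ entries are messages;
- these entries have pairwise distinct row indices;
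- no entry lies in a set named by one of them.

*The adaptive adversary.* Choose $c_\eta$ so that $N\le JL/6$. By Chernoff's bound, every row contains at most $L$ observations, except with probability $J2^{-L}=o(1)$. The adversary replaces $\lfloor\eta N\rfloor$ observations by messages with independent uniform row indices, each naming an unoccupied half of its row.

After resampling, the third condition holds, and the first holds with probability $1-o(1)$. The second fails with probability at most $\frac{n^2}2(\eta^2/J+1/N)\le0.005+o(1)$. This proves the adaptive bound.

*The oblivious adversary.* Let $\mathrm{TV}(Q,P)\le\eta_*$. Call a row *damaged* if $(P-Q)_+$ gives it mass at least $1/(4J)$. At most $4\eta_*J$ rows are damaged. If $f=1$, then at least $\eta n/4$ messages refer to damaged rows, or at least $\eta n/4$ refer to undamaged rows.

In the first case, condition on the number $k\ge\eta n/4$ of such messages. Their row indices are i.i.d. By Maclaurin's inequality, the probability that they are distinct is largest for the uniform law. It is therefore at most
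$$
\exp\big(-k(k-1)/(8\eta_*J)\big)\le e^{-c/\eta_*}
$$
for an absolute constant $c>0$.

In the second case, condition on the positions and values of all messages, and suppose that the first two conditions hold. A named set in an undamaged row has $Q$-mass at least $1/(4J)$. There are at least $n/2$ other entries, and each independently falls in a named set with probability at least $\eta n/(16J)$. They all miss with probability at most
$$
\exp\big(-\eta n^2/(32J)\big)\le e^{-c/\eta_*}.
$$

Hence $Q^nf\le2e^{-c/\eta_*}$, which is at most $1/10$ for small $\eta_*$. ∎
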